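# Strong convergence and the limits of forward simulation

Claude

*Autonomous unpublished manuscript*

Bray (2019) showed that a simulation of relative values can stop once the Markov chain mixes. I determine how much better any estimator can do with $N$ calls to a black-box simulator. I consider arbitrarily large finite chains with a fixed $L^2$ contraction factor, utilities with bounded moments, and diffuse initial distributions. I derive the minimax mean square error, including its constant, as $N\to\infty$ and the discount factor tends to one. Without discounting, the error has order $(\log N)^2/N$, and Bray's estimator attains the optimal constant. Reversibility divides this constant by an explicit factor, which tends to $\pi^2/4$ as the chain grows persistent. An $L^2$ bound on the transition density lowers the order to $(\log N/\log\log N)^2/N$. This last order remains unavoidable when every transition probability is within one percent of uniform.

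**Keywords.** Markov decision process, relative value function, forward simulation, minimax lower bound, Poisson equation.

**JEL classification.** C13, C15, C61, C63.

## 1. Introduction

I calculate how accurately a relative value can be simulated. Bray (2019, Propositions 6–8) observed that the estimators of Hotz et al. (1994) and Bajari, Benkard, and Levin (2007) need only value differences, whose truncation bias dies out as the chain mixes. He therefore shortened their sample paths. His analysis ranks truncation points, but leaves open whether branching, control variates, common random numbers, or extrapolation could do better.

I settle this question for estimators that reach the chain only through $N$ calls to a black-box simulator. I assume that the chain contracts by a factor $\lambda$ in $L^2$, impose moment bounds on the utilities and initial densities, and leave the number of states unrestricted. In the undiscounted case, three results hold as $N\to\infty$:

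1. The minimax mean square error is asymptotic to $\frac{1+\lambda}{1-\lambda}\frac{(\log N)^2}{N(\log\lambda)^2}$. Bray's truncated estimator attains it.

2. If the chain is known to be reversible, truncation is no longer optimal. The attainable gain is an explicit function of $\lambda$ that tends to $\pi^2/4$ as $\lambda\to1$.

3. If the transition density obeys a fixed $L^2$ bound, truncation loses an unbounded factor. The optimal horizon is then $\log N/\log\log N$, whatever the value of $\lambda$.

One formula covers these cases and every sequence of discount factors tending to one. I also show that the usual $1/N$ Monte Carlo rate is unattainable without discounting, even for bounded utilities and nearly uniform transition probabilities.

The closest lower bound I know is that of Metelli, Mutti, and Restelli (2023). It concerns the normalized level of the value function, for estimators that follow a path and occasionally reset it, and it has the $1/N$ order in squared error. Tabular bounds, such as Zurek and Chen's (2026), concern budgets that grow with the number of states. Glynn and Rhee (1994–style debiasing aside, see their 2014 paper) and Douc et al. (2023) remove truncation bias with couplings, and the latter estimate relative values with no bias and finite variance. They require a coupling as an input; my results show that a uniform $1/N$ rate needs some such extra input. To my knowledge, the lower bounds and sharp constants below are new.

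I borrow several ideas. Fox and Glynn (1989) studied truncated and randomized horizons, and Poiani, Metelli, and Restelli (2023) used paths of unequal length. Reducing a minimax problem to a one-dimensional subfamily follows Donoho and Liu (1991). Logarithmic factors with sharp constants are familiar from the estimation of analytic functions (Golubev, Levit, and Tsybakov (1996)). And Berg and Song (2023) exploited the spectral representation of reversible chains to estimate autocovariances.

## 2. Simulation problem

I fix a policy and suppress it from the notation. I write flow utility as $u$, reserving $\pi$ for the number. The problem has the following parts:

1. $Q$ is an $m\times m$ stochastic matrix with positive stationary distribution $\psi$, and $\iota$ is the vector of ones.

2. $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are the $L^p(\psi)$ norm and the $L^2(\psi)$ inner product. For other vectors and matrices, $|\cdot|$ is the Euclidean norm and its operator norm.

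3. $P\equiv Q-\iota\psi'$, and $|||P|||$ is its operator norm on $L^2(\psi)$.

4. $u\in\mathbb R^m$ is the utility vector, and $\bar u\equiv u-(\psi'u)\iota$.

5. $q_1$ and $q_2$ are the initial state distributions induced by two actions. Their densities are $g_k\equiv q_k/\psi$. An *environment* is a tuple $(Q,u,q_1,q_2)$.

6. $\beta\in(0,1]$ is the discount factor, and $h(n)\equiv(1-\beta^n)/(1-\beta)$ for real $n\ge0$, with $h(n)\equiv n$ when $\beta=1$.

7. $\mu_t\equiv(q_2-q_1)'Q^tu$ is the period-$t$ utility difference.

8. $D\equiv\sum_{t\ge0}\beta^t\mu_t$ is the *relative value* to be estimated. If two transient states have equal utilities and transition rows $q_2$ and $q_1$, their values differ by $\beta D$.

9. A *simulator* maps a source (an action or any state) and a seed in $[0,1)$ to a state. Under a uniform seed, the output has distribution $q_k$ if the source is action $k$, and the corresponding row of $Q$ if the source is a state.

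10. An *estimator* knows $m$, $u$, $\beta$, and the class of environments. It makes at most $N$ simulator calls, choosing sources and seeds adaptively and possibly at random. Computation is free.

Fix $\lambda\in(0,1)$, $C\ge2$, and $H>\lambda^2/(1-\lambda^2)$. I study three classes, each containing environments of all sizes $m$:

- $\mathbb M_1$ comprises the environments with $|||P|||\le\lambda$, $\|\bar u\|_2\le1$, $\|\bar u\|_4\le C$, and $\|g_1\|_2,\|g_2\|_2\le C$.
- $\mathbb M_2$ comprises the reversible members of $\mathbb M_1$, for which $\psi_iQ_{ij}=\psi_jQ_{ji}$.
- $\mathbb M_3$ comprises the members of $\mathbb M_1$ with $\sum_{i,j}\psi_i\psi_j(Q_{ij}/\psi_j-1)^2\le H$. This sum is the squared Hilbert–Schmidt norm of $P$.

The *minimax error* is
$$R_i(N)\equiv\inf_{\widehat D}\ \sup\ \mathrm E(\widehat D-D)^2,$$
where the supremum runs over the environments in $\mathbb M_i$ and their simulators.

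The condition $|||P|||\le\lambda$ bounds Bray's second-largest eigenvalue modulus by $\lambda$, and is equivalent to that bound for reversible chains. An eigenvalue bound alone says nothing when $m$ is unrestricted: a register that stores the last $d$ coin flips has second eigenvalue zero but remembers its state for $d$ periods.

## 3. Minimax error

### 3.1 *Formula*

Define $\sigma^2\equiv(1+\lambda)/(1-\lambda)$ and three horizons,
$$n_1\equiv\frac{\log N}{2\log(1/\lambda)},\qquad n_2\equiv\frac{c_\lambda}{2}\log N,\qquad n_3\equiv\frac{\log N}{\log\log N}.$$
Here
$$c_\lambda\equiv\frac{4\,\mathrm{AGM}(1,\lambda^2)}{\pi(1-\lambda^2)},$$
and AGM is the arithmetic-geometric mean.

In every proposition, $N\to\infty$ with $\lambda$, $C$, and $H$ fixed, and $\beta=\beta_N\to1$ at an arbitrary rate. The case $\beta_N=1$ is included.

**Proposition 1.** *For each $i\in\{1,2,3\}$,*
$$R_i(N)=(1+o(1))\,\frac{4\sigma^2h(n_i)^2}{N}.$$

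Thus the class affects the error only through an effective horizon. The constants $C$ and $H$ have no first-order effect.

### 3.2 *Hidden signals*

Section 4 gives the upper bounds. I prove the lower bounds in four steps:

1. I duplicate and relabel states, so that an estimator learns only from the utilities it draws.

2. I make utility the sum of an autoregressive noise term and a small loading on a hidden Gaussian vector autoregression.

3. I choose the hidden dynamics so that $\mu_t$ is nearly constant for almost $n_i$ periods and negligible afterward.

4. I show that each call reveals no more about this constant than one innovation of the noise does, however its source is chosen.

A per-period advantage of order $\sigma/\sqrt N$ therefore escapes detection, yet it accumulates for $n_i$ periods. The classes differ in how long they can sustain such a plateau. A general chain can pass a signal along a delay line, retaining a fraction $\lambda$ per step. A chain in $\mathbb M_3$ can retain only about $n^{-1/2}$ per step along a line of length $n$. A reversible chain must assemble the plateau from real exponentials, which is a problem in potential theory on the unit disc slit along $[-\lambda,\lambda]$.

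## 4. Optimal estimators

### 4.1 *Tapered simulation*

The *tapered estimator* with horizon $n$ uses independent uniform seeds:

1. Set $s_t:=\lfloor N\beta^t/(2h(n))\rfloor$ for $0\le t<n$.
2. Start $s_0$ paths from each action, and continue the first $s_t$ of them through period $t$.
3. Set $\widehat\mu_t$ to the difference between the two actions' average period-$t$ utilities.
4. Return $\widehat D_n:=\sum_{t<n}\beta^t\widehat\mu_t$.

**Proposition 2.** *With $n=\lceil n_1\rceil$, the tapered estimator's worst-case mean square error over $\mathbb M_1$ is at most $(1+o(1))4\sigma^2h(n_1)^2/N$.*

### 4.2 *Reversible chains*

In a reversible chain, $\mu_t$ is a signed mixture of real exponentials, so the early periods carry information about the late ones. Lemma 3 constructs a constant $\tau\in(0,1)$, a map $\Omega$, and analytic functions $G_\ell$ with $|G_\ell|\le2\tau^\ell$ on $[-\lambda,\lambda]$. The *corrected estimator* uses them as follows:

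1. Set $\ell:=\lceil\log N/(2\log(1/\tau))\rceil$ and $n:=\lceil\ell\,\Omega'(1)\rceil=n_2+O(1)$.
2. Define weights by
$$\sum_{t\ge0}w_tz^t:=\frac{(\beta z)^n-G_\ell(z)/G_\ell(1/\beta)}{1-\beta z}.$$
3. Spend at most $Nn^{-1/4}$ calls on paths of length $T:=\lceil2n_1\rceil$, split equally between the actions. Estimate $\sum_{t<T}w_t\mu_t$ by sample averages.
4. Add the tapered estimator $\widehat D_n$, computed with the remaining calls.

**Proposition 3.** *If $(1-\beta)\log N$ stays bounded, the corrected estimator's worst-case mean square error over $\mathbb M_2$ is at most $(1+o(1))4\sigma^2h(n_2)^2/N$. If $(1-\beta)\log N\to\infty$, the estimator of Proposition 2 satisfies the same bound.*

The ratio $n_2/n_1$ is less than one and tends to $2/\pi$ as $\lambda\to1$. Table 1 shows that it approaches this limit quickly.

**Table 1.** The value of reversibility. The last row is the limit of $R_2/R_1$ when $\beta=1$.

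| $\lambda$ | 0.1 | 0.5 | 0.9 | $\to1$ |
|---|---|---|---|---|
| $n_2/n_1$ | 0.776 | 0.660 | 0.637 | $2/\pi$ |
| $(n_2/n_1)^2$ | 0.603 | 0.435 | 0.406 | $4/\pi^2$ |

### 4.3 *Square-integrable transition densities*

In $\mathbb M_3$, the first $n$ utility differences determine the rest up to an error of roughly $n^{-n/2}$, and they do so stably (Lemma 4). This suggests the *extrapolated estimator*:

1. Fix $\varepsilon>0$ and run the tapered estimator with $n:=\lceil(1+\varepsilon)n_3\rceil$.
2. Find an environment in $\mathbb M_3$ whose utility differences $\widetilde\mu_t$ minimize $\sum_{t<n}2^{t-n}|\widetilde\mu_t-\widehat\mu_t|$ to within $1/N$.
3. Return $\widehat D_n+\sum_{t\ge n}\beta^t\widetilde\mu_t$.

**Proposition 4.** *The extrapolated estimator's worst-case mean square error over $\mathbb M_3$ is at most $((1+\varepsilon)^2+o(1))4\sigma^2h(n_3)^2/N$.*

Step 2 needs no simulator calls, but I do not claim that it is computationally efficient.

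## 5. Application: Forward simulation estimators

### 5.1 *Efficiency of truncation*

Bray's estimator runs $\lfloor N/(2n)\rfloor$ independent paths of length $n$ from each action and differences the average discounted utilities.

**Proposition 5.**

1. *Suppose $(1-\beta)n_1\to\gamma<\infty$, and set $n=\lceil\log(N^{-1/2})/\log(\beta\lambda)\rceil$. Then the worst-case mean square error of Bray's estimator over $\mathbb M_1$ is at most $\big(\frac\gamma2\coth\frac\gamma2+o(1)\big)R_1(N)$, where the factor is one at $\gamma=0$.*

2. *Suppose $\beta=1$. For each $i\in\{1,2,3\}$, its worst-case mean square error over $\mathbb M_i$, under the best deterministic horizon, is $(1+o(1))(n_1/n_i)^2R_i(N)$.*

For scale, Bray's inventory example has $\beta=0.9997$ and a horizon of about 300 days. These give $\gamma=0.09$ and a factor of $1.0007$. In this regime, a material first-order gain in the worst case requires information beyond the contraction factor. Part 2 measures the gain from two kinds of such information.

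### 5.2 *Nearly uniform chains*

One might suspect that the logarithms come from unbounded utilities or from measuring mixing in $L^2$. To test this, fix $\eta\in(0,1/5]$. Let $\mathbb M_4$ comprise the environments in which every utility is $\pm1$ and every entry of $Q$, $q_1$, and $q_2$ lies between $(1-\eta)/m$ and $(1+\eta)/m$.

**Proposition 6.** *For large $N$, $R_4(N)$ lies between two positive constant multiples of $h(n_3)^2/N$. In particular, it has order $(\log N/\log\log N)^2/N$ when $\beta=1$.*

With $\eta=0.01$, two copies of such a chain can be coupled to meet in one step with probability at least $0.99$. An estimator confined to the simulator still cannot reach the $1/N$ rate.

## 6. Conclusion

For general chains with negligible discounting, Bray's truncation rule is asymptotically minimax, constant included. It can be beaten by an explicit factor for reversible chains, and by an unbounded factor under an $L^2$ bound on the transition density.

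These are worst-case, large-budget statements about black-box simulators. They do not apply to an econometrician who can enumerate the state space, read transition probabilities, or derive a coupling from the model's structure. They show that an undiscounted $1/N$ guarantee must draw on some resource of that kind.

## Appendix: Proofs

Throughout, $K$ denotes a constant that may change from line to line but depends on neither $N$ nor the environment. Every environment in $\mathbb M_1$ satisfies
$$\mu_t=\langle g_2-g_1,P^t\bar u\rangle,\qquad|\mu_t|\le2C\lambda^t.\tag{1}$$
The function $h$ is increasing and concave with $h(0)=0$, so $h(xn)\ge xh(n)$ for $x\in[0,1]$. Also, $h(n)\to\infty$ whenever $n\to\infty$ and $\beta\to1$.

### *Upper bounds*

**Lemma 1.** *Let $X_0,X_1,\dots$ be a path started from $q_k$ in an environment of $\mathbb M_1$. For finitely many real weights $w_t$,*
$$\mathrm{Var}\Big(\sum_tw_tu(X_t)\Big)\le\sigma^2\sum_tw_t^2+K\max_tw_t^2.$$

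*Proof.* The variance is at most $\mathrm E(\sum_tw_t\bar u(X_t))^2$. Let $P^*$ be the adjoint of $P$. For $s\le t$,
$$\mathrm E\,\bar u(X_s)\bar u(X_t)=\langle\bar u,P^{t-s}\bar u\rangle+\big\langle(P^*)^s(g_k-\iota),\ \bar u\cdot P^{t-s}\bar u\big\rangle.$$
The first term has modulus at most $\lambda^{t-s}$, and $\sum_{s,t}|w_sw_t|\lambda^{|t-s|}\le\sigma^2\sum_tw_t^2$.

The operator $P^j$ has norm at most $\lambda^j$ on $L^2$ and at most 2 on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^4$ is at most $\sqrt2\lambda^{j/2}$. Hölder's inequality bounds the second term by $\sqrt2C^3\lambda^{s+(t-s)/2}$, which is summable over $s\le t$. □

**Lemma 2.** *If $n\to\infty$ and $n=O(\log N)$, then uniformly over $\mathbb M_1$,*
$$\mathrm{Var}(\widehat D_n)\le(1+o(1))\frac{4\sigma^2h(n)^2}{N},\qquad\mathrm{Var}(\widehat\mu_t)\le\frac{Kh(n)}{N\beta^t}\quad(t<n).$$

*Proof.* Since $\beta\to1$, we have $\beta^n=N^{-o(1)}$, so $\min_ts_t\to\infty$. Every simulated utility thus enters $\widehat D_n$ with a weight of modulus $\beta^t/s_t=(1+o(1))2h(n)/N$. There are at most $N$ utilities, on at most $N/h(n)$ independent paths. Lemma 1 gives
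$$\mathrm{Var}(\widehat D_n)\le(1+o(1))\Big(\frac{2h(n)}N\Big)^2\Big(\sigma^2N+\frac{KN}{h(n)}\Big).$$
It also gives $\mathrm{Var}(\widehat\mu_t)\le K/s_t$. □

**Proof of Proposition 2.** By (1), the bias is at most $2C\lambda^n/(1-\lambda)=O(N^{-1/2})$. Lemma 2 bounds the variance. □

**Lemma 3.** *Let $S\equiv[-\lambda,\lambda]$. There are $\tau\in(0,1)$ and a nonvanishing analytic function $\Omega$ on $\{|z|<1/\lambda\}\setminus S$ with the following properties:*

1. *$|\Omega|=1$ on the unit circle, $|\Omega(z)|\to\tau$ as $z\to S$, $\Omega(1)=1$, and $\Omega\ge1$ on $[1,1/\lambda)$.*
2. *$\Omega'(1)/\log(1/\tau)=c_\lambda<1/\log(1/\lambda)$.*
3. *For each integer $\ell\ge1$, the function $G_\ell\equiv\Omega^\ell+\tau^{2\ell}\Omega^{-\ell}$ extends analytically to $|z|<1/\lambda$, has real Taylor coefficients, and satisfies $|G_\ell|\le2\tau^\ell$ on $S$.*

*Proof.* Using principal square roots, set
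$$f(z)\equiv\frac1{z\sqrt{1-\lambda^2z^{-2}}\sqrt{1-\lambda^2z^2}}.$$
On the unit circle, $zf(z)=1/|1-\lambda^2z^2|$ is positive. Let $p$ be its average there. The integral of $f$ around $S$ is then $2\pi\mathrm ip$, so
$$\Omega(z)\equiv\exp\Big(p^{-1}\int_1^zf\Big)$$
is single valued and has modulus one on the circle. It is at least one on $[1,1/\lambda)$, where $f>0$.

The boundary values of $f$ on $(-\lambda,\lambda)$ are imaginary, and its singularities at $\pm\lambda$ are integrable. Hence $\Omega$ extends continuously to each side of $S$, with constant modulus $\tau\equiv e^{-J/p}$, where
$$J\equiv\int_\lambda^1\frac{dx}{\sqrt{(x^2-\lambda^2)(1-\lambda^2x^2)}}.$$
It follows that $\Omega'(1)/\log(1/\tau)=1/((1-\lambda^2)J)$.

The substitution $x\mapsto1/x$ shows that $2J$ is the same integral taken over $[\lambda,1/\lambda]$. Setting $x=\lambda y$ identifies it as the complementary complete elliptic integral of modulus $\lambda^2$. By Gauss's formula, this equals $\pi/(2\,\mathrm{AGM}(1,\lambda^2))$, which gives the equality in part 2. The inequality follows from $(x^2-\lambda^2)(1-\lambda^2x^2)<x^2(1-\lambda^2)^2$ for $\lambda<x<1$.

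Part 3 adapts the construction of Chebyshev polynomials. We have $\Omega(\bar z)=\overline{\Omega(z)}$, and the boundary value of $G_\ell$ on $S$ is $2\,\mathrm{Re}\,\Omega^\ell$. This value is the same from both sides, so Morera's theorem removes the slit. □

**Proof of Proposition 3.** If $(1-\beta)\log N\to\infty$, then $h(n_1)$ and $h(n_2)$ are both asymptotic to $1/(1-\beta)$, and Proposition 2 applies. So suppose $1-\beta=O(1/n)$. Then $h(n)\ge n/K$. For large $N$ we have $\beta>\lambda$, and $w(z)\equiv\sum_tw_tz^t$ is analytic in $|z|<1/\lambda$, because its numerator vanishes at $1/\beta$.

First, I bound the weights. Set $W(s)\equiv G_\ell(e^s)e^{-ns}$ and $s_*\equiv\log(1/\beta)=O(1/n)$. Then
$$w(e^s)=(\beta e^s)^n\,\frac{W(s_*)-W(s)}{W(s_*)(1-e^{s-s_*})},\qquad W(s_*)\ge\beta^n.$$
On the rectangle $0\le\mathrm{Re}\,s\le s_*$, $|\mathrm{Im}\,s|\le\pi$, we have
$$|\Omega(e^s)|^{\pm\ell}\le K,\qquad\frac{d}{ds}\log\Omega(e^s)=\Omega'(1)+O(|s|).$$
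Since $|\ell\Omega'(1)-n|\le1$ and $\tau^{2\ell}\le1/N$, it follows that $|W(s)|\le K$ and $|W'(s)|\le K(1+n|s|)$ there. Moreover, $|1-e^{s-s_*}|\ge|s-s_*|/K$. Therefore
$$|w(e^{\mathrm i\vartheta})|\le K\min\big(1+n|\vartheta|,\ 1/|\vartheta|\big)\qquad(|\vartheta|\le\pi).$$
Parseval's identity, with the integral split at $|\vartheta|=n^{-1/2}$, gives $\sum_tw_t^2\le K\sqrt n$.

Second, I bound the bias. Since $P$ is self-adjoint, (1) gives $\mu_t=\sum_j\alpha_j\nu_j^t$ with $\nu_j\in S$ and $\sum_j|\alpha_j|\le2C$. Hence
$$\Big|\sum_{t\ge0}w_t\mu_t-\sum_{t\ge n}\beta^t\mu_t\Big|=\Big|\sum_j\frac{\alpha_jG_\ell(\nu_j)}{G_\ell(1/\beta)(1-\beta\nu_j)}\Big|\le\frac{4C\tau^\ell}{1-\lambda}=O(N^{-1/2}).$$
Dropping the terms with $t\ge T$ adds at most $Kn^{1/4}\lambda^T\le Kn^{1/4}/N$.

Third, I bound the variance. The correction uses at least $Nn^{-5/4}/K$ paths per action. By Lemma 1, its variance is at most $Kn^{7/4}/N=o(h(n)^2/N)$. The independent tapered part has $(1-o(1))N$ calls, so Lemma 2 completes the proof. □

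**Lemma 4.** *Let $d_t\equiv\mu_t-\widetilde\mu_t$ for two environments in $\mathbb M_3$. For $n\ge4$,*
$$\sum_{t\ge n}|d_t|\le K\sum_{t<n}2^{t-n}|d_t|+(K/n)^{n/2}.$$

*Proof.* Take the direct sum of the two representations (1), in orthonormal coordinates. This gives $d_t=a'A^tb$, where $|a||b|\le K$, $|A|\le\lambda$, and the Frobenius norm satisfies $|A|_F^2\le2H$. Let $\nu_j$ be the eigenvalues of $A$. I use Carleman's regularized determinant (see Simon (2005)),
$$\chi_A(z)\equiv\det(I-zA)\,e^{z\operatorname{tr}A}=\prod_j(1-z\nu_j)e^{z\nu_j}.$$

Schur's inequality gives $\sum_j|\nu_j|^2\le|A|_F^2$, and $|(1-x)e^x|\le e^{|x|^2/2}$ for complex $x$. So $|\chi_A(z)|\le\exp(|z|^2|A|_F^2/2)$, for any square matrix. By Cauchy's estimate, the $j$th Taylor coefficient of $\chi_A$ has modulus at most $K2^{-j}$.

On $|z|\le\lambda^{-1/2}$, we have $|z\nu_j|\le\lambda^{1/2}$, so $|\log\chi_A(z)|\le K\sum_j|\nu_j|^2\le K$. Thus the Taylor coefficients of $1/\chi_A$ have absolute sum at most $K$.

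Let $d(z)\equiv\sum_td_tz^t=a'(I-zA)^{-1}b$. The matrix determinant lemma gives
$$F(z)\equiv d(z)\chi_A(z)=\frac{\chi_A(z)-e^{-za'b}\chi_{A+ba'}(z)}{z}.$$
So $F$ is entire, with $|F(z)|\le Ke^{K|z|^2}$. Cauchy's estimate on $|z|=\sqrt n$ shows that its coefficients satisfy $\sum_{t\ge n}|F_t|\le(K/n)^{n/2}$.

Finally, split $d=d_<+d_\ge$ at degree $n$. The series $d_\ge\chi_A=F-d_<\chi_A$ has no terms of degree below $n$. Its coefficients therefore have absolute sum at most
$$\sum_{t\ge n}|F_t|+K\sum_{t<n}2^{t-n}|d_t|.$$
Multiplying by $1/\chi_A$ gives the result. □

**Proof of Proposition 4.** Step 2 can be made measurable by searching a countable set of environments whose vectors $(\widetilde\mu_t)_{t<n}$ are dense among the attainable ones. Because the true environment is feasible,
$$\sum_{t<n}2^{t-n}|\widetilde\mu_t-\mu_t|\le2\sum_{t<n}2^{t-n}|\widehat\mu_t-\mu_t|+1/N.$$
The error in the imputed tail is at most $\beta^n\sum_{t\ge n}|\widetilde\mu_t-\mu_t|$. By Lemmas 2 and 4, its root mean square is at most
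$$K\sqrt{h(n)/N}+(K/n)^{n/2}.$$
The last term is $N^{-(1+\varepsilon)/2+o(1)}$, so the whole is $o(h(n)/\sqrt N)$. Lemma 2, Minkowski's inequality, and the concavity of $h$ give the result. □

### *Lower bounds*

Call an estimator *blind* if it satisfies three conditions. Each source is an action or one of its earlier draws, identified by call number. Each call returns a fresh, conditionally independent draw. And it observes only the utility of each draw.

Since $D$ is uniformly bounded on each class, I restrict attention to estimators obeying the same bound. Errors in total variation then translate into errors in risk.

**Lemma 5.** *Consider a family of environments in $\mathbb M_i$, $i\in\{1,2,3,4\}$, that share $(Q,u)$. Under any prior on this family, $R_i(N)$ is at least the infimum of the Bayes risks of blind estimators.*

*Proof.* Split each state into $r_1$ copies that share its incoming probability equally and inherit its utility and transition law. This preserves $D$ and membership in each class. Then permute the state labels uniformly at random within each level set of $u$.

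For each source, build the simulator by randomly permuting $r_2$ equal subintervals of $[0,1)$ and then applying the inverse distribution function. Use independent permutations for different sources. The worst-case risk is at least the risk averaged over the prior and all these permutations.

Reveal the permutations only as needed. For each source, at most $mr_1$ subintervals straddle two states, and at most $N$ are used. Thus, up to a total variation error that vanishes as $r_2\to\infty$, a new pair of source and subinterval gives a fresh draw, and an old pair repeats its answer.

At most $2N$ states are touched. So, up to a further error of $O(N^2/r_1)$, two statements hold:

- Each fresh draw lands on an untouched state, whose label is uniform among the unused labels with that utility.
- Each untouched label that the estimator names is a copy of a uniformly chosen original state with that utility.

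A blind estimator can reproduce this experiment. It invents the labels itself. It also simulates privately all descendants of the untouched states that are named, which it can do because $Q$ is common to the family. The errors are uniform over estimators and over the family. Let $r_2\to\infty$ and then $r_1\to\infty$. □

I next define the *Gaussian environment*. Its parameters are $\rho\in[0,\lambda]$, a matrix $A$ with $|A|\le\lambda$, vectors $a$ and $b$ with $|a|\le1$, and an unknown $\theta\in[-1,1]$. The state $(\xi,Z)$ has conditionally independent transitions
$$\xi^+\sim\mathcal N(\rho\xi,\,1-\rho^2),\qquad Z^+\sim\mathcal N(AZ,\,I-AA').$$
The stationary distribution is standard normal. Actions 2 and 1 start the chain from this distribution with $Z$ shifted by $\theta a$ and $-\theta a$, respectively. Utility is a function of $Y\equiv\xi+b'Z$. Define
$$\varphi_t\equiv b'A^ta,\qquad\varphi_{-1}\equiv0,\qquad\mathcal I\equiv\sup_{t\ge0}\frac{(\varphi_t-\rho\varphi_{t-1})^2}{1-\rho^2}.$$

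**Lemma 6.** *In the Gaussian environment, a blind estimator's observations can be generated, without knowledge of $\theta$, from $N$ independent $\mathcal N(\theta\sqrt{\mathcal I},1)$ variables.*

*Proof.* For a draw $t$ periods after its root, write $Z=Z^0\pm\theta A^ta$, with the sign set by the root's action. The process $Z^0$ has the $\theta=0$ law and is independent of $\xi$, so it can be simulated directly. It remains to generate
$$V\equiv Y-b'Z^0=\xi\pm\theta\varphi_t.$$
At a root, $V\sim\mathcal N(\pm\theta\varphi_0,1)$. Elsewhere, given the past,
$$\frac{V-\rho V_{\text{parent}}}{\sqrt{1-\rho^2}}\sim\mathcal N\Big(\pm\theta\,\frac{\varphi_t-\rho\varphi_{t-1}}{\sqrt{1-\rho^2}},\,1\Big).$$
Each call thus requires one $\mathcal N(\theta x,1)$ variable, where $x$ is known and $x^2\le\mathcal I$. To obtain it, multiply a fresh $\mathcal N(\theta\sqrt{\mathcal I},1)$ variable by $x/\sqrt{\mathcal I}$ and add independent $\mathcal N(0,1-x^2/\mathcal I)$ noise. □

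**Lemma 7.** *Set $\rho=\lambda$. The bound*
$$R_i(N)\ge\frac{4\big(\sum_t\beta^t\varphi_t\big)^2}{(1+|b|^2)(N\mathcal I+\pi^2)}\tag{2}$$
*holds for $i=1$. It holds for $i=2$ if $A$ is symmetric, and for $i=3$ if $[(1-\lambda^2)\det(I-AA')]^{-1}\le1+H$.*

*Proof.* Take utility $Y/\sqrt{1+|b|^2}$, so that $D=2\theta\sum_t\beta^t\varphi_t/\sqrt{1+|b|^2}$. Give $\theta$ the prior density $\cos^2(\pi\theta/2)$, whose Fisher information is $\pi^2$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of the sample and prior informations. With Lemma 6, this shows that every blind estimator of $D$ has Bayes risk at least the right side of (2).

The Gaussian environment meets the class conditions. Its utility is standard normal, with fourth moment $3<C^4$, and $\|g_k\|_2^2=e^{\theta^2|a|^2}<C^2$. By Mehler's formula (see Janson (1997)), the singular values of the transition operator are the products of nonnegative integer powers of the singular values of $\operatorname{diag}(\lambda,A)$. So $|||P|||=\lambda$, and the squared Hilbert–Schmidt norm of $P$ is $[(1-\lambda^2)\det(I-AA')]^{-1}-1$. The chain is reversible when $A$ is symmetric.

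It remains to make the state space finite, with $N$ held fixed. Take increasingly fine finite rectangular partitions in the coordinates $(Y,Z)$ that generate the Borel sets. Replace the transition density and the initial densities, taken relative to the stationary distribution, by their averages over pairs of cells and over cells. Replace utility by its average over the $Y$-cell. The cells now form a finite environment in which $(Q,u)$ does not depend on $\theta$. Averaging contracts all the relevant norms and preserves reversibility, so this environment lies in the required class.

By martingale convergence, the averaged functions converge almost everywhere and in $L^2$. Hence each $\mu_t$ converges, and (1) shows that $D$ converges.

The $N$ draws have finitely many possible genealogies. For each genealogy, the joint density of the states converges in $L^1$, by Scheffé's lemma. Summing these distances bounds the total variation distance between a blind estimator's behavior in the finite environment and its behavior when shown the rounded utilities of the Gaussian environment. This bound does not depend on the estimator.

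By dominated convergence in $\theta$, the lower bound on Bayes risk survives in the limit. Lemma 5 gives (2). □

I now build the plateau. Fix $\varepsilon\in(0,1)$. Let $B_l$ count the successes in the first $l$ of a sequence of independent trials with success probability $1-\varepsilon$. Fix $j$ so large that no atom of $B_j$ exceeds $\varepsilon$; the same then holds for $B_n$ with $n\ge j$. Define
$$\phi_t\equiv\Pr(B_j\le t<B_n)=\Pr(B_n>t)-\Pr(B_j>t).$$
Then $0\le\phi_t\le1$, $\phi_t=0$ for $t\ge n$, and $\phi_t-\phi_{t-1}=\Pr(B_j=t)-\Pr(B_n=t)$. Together with the concavity of $h$, these facts give
$$|\phi_t-\lambda\phi_{t-1}|\le1-\lambda+\varepsilon,\qquad\sum_t\beta^t\phi_t=\mathrm Eh(B_n)-\mathrm Eh(B_j)\ge(1-\varepsilon)h(n)-j.\tag{3}$$

**Lemma 8.** *Fix $c\in(0,c_\lambda)$, and let $L\to\infty$ with $j\le n\le cL$. There are finitely many $\nu_l\in S$ and real $\alpha_l$ such that $\sum_l|\alpha_l|\le e^L$ and*
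$$\sum_{t\ge0}\Big|\phi_t-\sum_l\alpha_l\nu_l^t\Big|\to0.$$

*Proof.* Set $\omega\equiv\log|\Omega|/\log\tau$. This function is positive and harmonic in the unit disc minus $S$, with boundary values zero on the circle and one on $S$. Set $y(z)\equiv\varepsilon+(1-\varepsilon)/z$.

First, I claim that there are $r\in(\lambda,1)$ and $\kappa>0$ such that
$$\omega(z)-c\max(0,\log|y(z)|)\ge\kappa\quad\text{on }|z|=r.\tag{4}$$
By Lemma 3, $\omega(re^{\mathrm i\vartheta})/\log(1/r)\to c_\lambda$ as $(r,\vartheta)\to(1,0)$. Also, $|y|\le1/r$. So the left side of (4) is positive on a fixed arc $|\vartheta|\le\vartheta_0$ for all $r$ near one. Off that arc, $|y|<1$ for $r$ near one, while $\omega>0$. Compactness gives the claim.

Second, the sequences $(\sum_l\alpha_l\nu_l^t)_t$ allowed in the lemma form a convex set of null sequences. By the Hahn–Banach theorem, the sup-norm distance from $\phi$ to this set is
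$$\sup_{\sum_t|v_t|\le1}\Big(\sum_tv_t\phi_t-e^L\max_{x\in S}|v(x)|\Big),\qquad v(z)\equiv\sum_tv_tz^t.\tag{5}$$
The bracket is negative unless $|v|\le e^{-L}$ on $S$. In that case, since $|v|\le1$ on the disc, the maximum principle applied to $\log|v|+L\omega$ gives $|v|\le e^{-L\omega}$. For $l\in\{j,n\}$, Cauchy's formula gives
$$\sum_tv_t\Pr(B_l>t)=\mathrm E\sum_{t<B_l}v_t=\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{v(z)}{1-z}\,y(z)^l\,dz.$$
By (4), this has modulus at most $e^{-\kappa L}/(1-r)$. So (5) is at most $Ke^{-\kappa L}$.

Finally, choose an allowed sequence within $2Ke^{-\kappa L}$ of $\phi$. The periods $t<2L/\log(1/\lambda)$ contribute $O(Le^{-\kappa L})$ to the total error. In the later periods $\phi_t=0$, and their contribution is at most the sum of $e^L\lambda^t$, which is $O(e^{-L})$. □

**Proof of Proposition 1.** Propositions 2–4 give the upper bounds. For $i=2$, pass to subsequences along which $(1-\beta)\log N$ is bounded or diverges. For $i=3$, let $\varepsilon\to0$.

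For the lower bounds, fix $\varepsilon$ and set $n\equiv\lfloor(1-\varepsilon)n_i\rfloor$. I construct a matrix $A$ admissible in Lemma 7, a unit vector $a$, and a vector $b_0$ such that, for large $N$,
$$|b_0|\le N^{1/2-\varepsilon/4}\qquad\text{and}\qquad\sum_t|b_0'A^ta-\phi_t|\to0.\tag{6}$$

*Case $i=1$.* Let $A$ be $\zeta\equiv\lambda$ times the shift on $\mathbb R^n$ that sends each coordinate vector to the next and the last to zero. Let $a$ be the first coordinate vector, and let $b_0\equiv(\phi_t\zeta^{-t})_{0\le t<n}$. Then $b_0'A^ta=\phi_t$, and $|b_0|\le\sqrt n\,\zeta^{-n}\le\sqrt n\,N^{(1-\varepsilon)/2}$.

*Case $i=3$.* Use the same construction with $\zeta\equiv(\log N)^{-1/2}$. Again $\zeta^{-n}\le N^{(1-\varepsilon)/2}$. Moreover, $\det(I-AA')=(1-\zeta^2)^{n-1}\to1$. So $A$ is eventually admissible, because $1+H>1/(1-\lambda^2)$.

*Case $i=2$.* Apply Lemma 8 with $L\equiv(1/2-\varepsilon/4)\log N$ and $c\equiv c_\lambda(1-\varepsilon)/(1-\varepsilon/2)$, and discard zero coefficients. Let $A\equiv\operatorname{diag}(\nu_l)$, $a_l\equiv(|\alpha_l|/\sum_k|\alpha_k|)^{1/2}$, and $b_{0,l}\equiv\alpha_l/a_l$. Then $b_0'A^ta=\sum_l\alpha_l\nu_l^t$, and $|b_0|=\sum_l|\alpha_l|\le e^L$.

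In each case, set $b\equiv\delta b_0$ with $\delta\equiv N^{-1/2}\log N$. Then $|b|\to0$ and $N\delta^2\to\infty$. Substituting (3) and (6) into (2) gives
$$R_i(N)\ge(1-o(1))\,\frac{4(1-\varepsilon)^2h(n)^2(1-\lambda^2)}{N(1-\lambda+\varepsilon)^2}.$$
Concavity gives $h(n)\ge(1-\varepsilon-o(1))h(n_i)$. Let $\varepsilon\to0$, and note that $(1-\lambda^2)/(1-\lambda)^2=\sigma^2$. □

### *Applications*

**Proof of Proposition 5.** In part 1, $n/n_1\to1$, and the bias is $O(N^{-1/2})$ by (1). Lemma 1 bounds the variance by
$$(1+o(1))\frac{4\sigma^2}{N}\,n\sum_{t<n}\beta^{2t}.$$
And $n\sum_{t<n}\beta^{2t}/h(n)^2\to\frac\gamma2\coth\frac\gamma2$.

In part 2, the upper bound follows from part 1. For the lower bound, take the symmetric two-state chain with second eigenvalue $\lambda$ and utilities $\pm1$, with the two actions leading to different states. This environment lies in all three classes. The bias has modulus $2\lambda^n/(1-\lambda)$, and the variance is at least $4n(\sigma^2n-K)/N$.

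If $n\le(1-\varepsilon)n_1$, the squared bias exceeds $N^{-1+\varepsilon}$. Otherwise, the variance is at least $((1-\varepsilon)^2-o(1))4\sigma^2n_1^2/N$. Let $\varepsilon\to0$. □

**Proof of Proposition 6.** In $\mathbb M_4$, each $\psi_j$ lies between $(1-\eta)/m$ and $(1+\eta)/m$. So $|Q_{ij}/\psi_j-1|\le1/2$, and $\mathbb M_4\subset\mathbb M_3$ with $\lambda=1/2$, $C=2$, and $H=1$. Proposition 4 gives the upper bound.

For the lower bound, use the Gaussian environment with $\rho=0$, utility $\operatorname{sign}(Y)$, and $\theta=\pm1$ equally likely. Set
$$n\equiv\lfloor n_3/8\rfloor,\qquad\zeta\equiv(\log N)^{-2},\qquad\delta\equiv1/(2\sqrt N).$$
Let $A$ be $\zeta$ times the shift on $\mathbb R^n$, let $a$ be $\zeta$ times the first coordinate vector, and let $b\equiv(\delta\zeta^{-t-1})_{0\le t<n}$. Since $\zeta^{-n}\le N^{1/4}$, we have $|b|\to0$. Also, $\varphi_t=\delta$ for $t<n$, and $\varphi_t=0$ afterward.

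For large $N$, it follows that $\theta\mu_t\ge\delta$ for $t<n$ and $\mu_t=0$ afterward, so $\theta D\ge\delta h(n)$. By Lemma 6, a blind estimator's observations under the two hypotheses have Kullback–Leibler divergence at most $2N\delta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now condition each draw on $|Z|\le5\sqrt{\log N}$. For an action, or a source inside this ball, the next $Z$ has mean of norm at most one and covariance at most $I$. A Chernoff bound shows that the excluded event has probability at most $2^{n/2}N^{-4}\le N^{-3}$.

Take as reference measure the stationary normal distribution conditioned on the ball. Relative to it, the logarithms of the conditioned transition and initial densities are $O(\zeta\log N)=o(1)$, uniformly. In particular, the conditioned chain contracts total variation by at least one half per step, so $|\mu_t|\le2^{1-t}$.

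Conditioning changes the law of a blind estimator's observations by at most $N^{-2}$. It changes each $\mu_t$ by at most $4(t+1)N^{-3}$. Splitting the sum at $t=N$ shows that it changes $D$ by $O(1/N)$.

The reference measure is nonatomic and gives each sign of $Y$ probability one half. It therefore admits increasingly fine partitions into equiprobable cells, with the sign constant on each cell, that generate the Borel sets up to null sets. Average the densities over these cells. Every entry of the resulting $Q$, $q_1$, and $q_2$ is $(1+o(1))/m$, so the environments lie in $\mathbb M_4$ for large $N$.

The convergence argument of Lemma 7 applies, with $|\mu_t|\le2^{1-t}$ in place of (1). A sufficiently fine partition thus leaves the two values of $D$ at least $\delta h(n)$ apart and the total variation distance at most $2/3$. Le Cam's two-point bound makes every blind estimator's Bayes risk at least $\delta^2h(n)^2/12$. Lemma 5 and $h(n)\ge h(n_3)/9$ complete the proof. □
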